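# A Short Proof of the Corrected Convergence Theorem for the Conjugate Gradient Viscosity Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Che, and Tan stated a strong convergence theorem for a conjugate gradient viscosity algorithm that solves a split generalized equilibrium problem together with a variational inequality. As printed, the theorem is false: it lets the resolvent parameters $r_n$ vanish too quickly, and its proof tacitly uses $\liminf r_n>0$. We give a short proof of the full conclusion under their hypotheses and the weaker requirement $\alpha_n=o(r_n^2)$, where $\alpha_n$ are the viscosity weights. The proof needs neither asymptotic regularity nor an auxiliary lemma on real sequences, and it makes several of the original hypotheses unnecessary. Two examples show that the added requirement cannot be omitted or relaxed to $\alpha_n=O(r_n^2)$.

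## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

The variational inequality problem for a mapping $B:C\to H_1$ asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
Its solutions form the set $\mathrm{VI}(C,B)$.

For a bifunction $G:K\times K\to\mathbb R$, let $\mathrm{EP}(G)$ be the set of $x\in K$ with $G(x,y)\ge0$ for all $y\in K$. Extending the split feasibility problem of Censor and Elfving [1], Kazmi and Rizvi [2] considered bifunctions $F_1,h_1$ on $C\times C$ and $F_2,h_2$ on $Q\times Q$. Their split generalized equilibrium problem asks for a point of
$$\Gamma=\{x\in\mathrm{EP}(F_1+h_1):Ax\in\mathrm{EP}(F_2+h_2)\}.\tag{2}$$

In 2018, Li, Che, and Tan [3] proposed Algorithm 4 below for finding a point of $\Omega=\mathrm{VI}(C,B)\cap\Gamma$. Their main result, [3, Theorem 14], asserts its strong convergence. Their proof first shows $\|x_{n+1}-x_n\|\to0$ by Suzuki's lemma [4], which requires comparing the operators at consecutive steps. It then uses a maximal monotone extension of $B$ to identify weak cluster points and finishes with Xu's lemma on real sequences [5].

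A more economical method is known for schemes of this kind. One verifies that the underlying mappings form a strongly quasinonexpansive sequence with a demiclosedness property. One then combines Xu's lemma with Maingé's subsequence lemma [6], or uses the lemma of Saejung and Yotkaew [7], which packages the two. See Aoyama and Kohsaka [8], Khatibzadeh and Mohebbi [9, Theorem 2.3], and Aoyama [10]. Barros et al. [11, Lemma 3.1] give a recent variant of the sequence lemma.

The proof below dispenses with these lemmas. Let $a_n$ be the squared distance from $x_n$ to the expected limit. For a constant $\mu>0$ and every $\varepsilon>0$, we show directly that
$$a_{n+1}-\varepsilon\le(1-\mu\alpha_n)(a_n-\varepsilon)\quad\text{for all large }n.$$
At indices where this fails, all residuals of the algorithm are $O(\sqrt{\alpha_n})$. A single Minty-type lemma, applied to each of the three problems, then gives a contradiction. The idea of examining only indices of poor progress comes from [6, 7]. We also recall a closely related device from work of Yao and coauthors, for instance [12], where the residuals divided by $\alpha_n$ are moved into the last term of Xu's recursion. Our contribution is to reduce the whole argument to two elementary lemmas and one contradiction.

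One correction is unavoidable: **[3, Theorem 14] is false as printed** (Example 9). In passing from (95) to (96) and from (103) to (104), its proof divides null sequences by $r_n$, although no lower bound on $r_n$ is assumed. We add the condition $\alpha_n=o(r_n^2)$, which holds automatically if $\liminf r_n>0$. Vanishing resolvent parameters are studied through the ratio $\alpha_n/r_n^2$ in the recent preprint [13, Theorem 3.1], for a different viscosity scheme. We claim no priority for this quadratic scale or for its sharpness.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection onto $K$ is nonexpansive, and for $p\in K$,
$$p=P_Kx\iff\langle x-p,y-p\rangle\le0,\quad\forall y\in K.\tag{3}$$
We also use the identity
$$\|\theta x+(1-\theta)y\|^2=\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{4}$$

A mapping $B:C\to H_1$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in C$. Such a mapping is monotone and $1/\beta$-Lipschitz.

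**Assumption 1.** The bifunction $G:K\times K\to\mathbb R$ satisfies, for all $x,y,z\in K$:

(i) $G(x,x)\ge0$;

(ii) $G(x,y)+G(y,x)\le0$;

(iii) $\limsup_{\theta\downarrow0}G(\theta z+(1-\theta)x,y)\le G(x,y)$;

(iv) $G(x,\cdot)$ is convex and lower semicontinuous.

Under Assumption 1, for each $r>0$ and $x\in H$ there is exactly one point $z\in K$, denoted by $T_r^Gx$, such that
$$G(z,y)\ge\Big\langle\frac{x-z}{r},\,y-z\Big\rangle,\qquad\forall y\in K;\tag{5}$$
see [14] and [15, Lemma 2.12]. This fact is needed only to define the algorithm.

The next two lemmas are standard, and we prove them in full. The first is Minty's argument in the form used for bifunctions in [14].

**Lemma 2.** *Let $G$ satisfy Assumption 1.*

*(i) The set $\mathrm{EP}(G)$ is closed and convex, and*
$$\mathrm{EP}(G)=\{z\in K:G(y,z)\le0,\ \forall y\in K\}.\tag{6}$$

*(ii) Suppose that $z_n\in K$, $z_n\rightharpoonup z$, $e_n\to0$, and $G(z_n,y)\ge\langle e_n,y-z_n\rangle$ for all $y\in K$. Then $z\in\mathrm{EP}(G)$.*

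*Proof.* (i) The inclusion $\subset$ in (6) follows from monotonicity. Conversely, let $z$ belong to the right side, let $y\in K$, and put $y_\theta=\theta y+(1-\theta)z$ for $0<\theta<1$. Then
$$0\le G(y_\theta,y_\theta)\le\theta G(y_\theta,y)+(1-\theta)G(y_\theta,z)\le\theta G(y_\theta,y).$$
Dividing by $\theta$ and letting $\theta\downarrow0$ gives $G(z,y)\ge0$. The right side of (6) is closed and convex by Assumption 1(iv).

(ii) The set $K$ is weakly closed and $G(y,\cdot)$ is weakly lower semicontinuous. Hence $z\in K$, and for every $y\in K$,
$$G(y,z)\le\liminf G(y,z_n)\le\lim\langle e_n,z_n-y\rangle=0.$$
Now apply (6). □

**Lemma 3.** *(i) If $G$ satisfies Assumption 1, $q\in\mathrm{EP}(G)$, and $z=T_r^Gx$, then $\langle x-z,z-q\rangle\ge0$.*

*(ii) Let $B:C\to H_1$ be $\beta$-inverse strongly monotone and let $0<\lambda<2\beta$. Define $T:C\to H_1$ by*
$$P_C(I-\lambda B)=(1-b)I+bT,\qquad b=\frac12+\frac{\lambda}{4\beta}.\tag{7}$$
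*Then $\|Tu-q\|\le\|u-q\|$ for all $u\in C$ and $q\in\mathrm{VI}(C,B)$.*

*Proof.* (i) Take $y=q$ in (5) and use $G(z,q)\le0$.

(ii) Put $p=P_C(u-\lambda Bu)$ and $e=u-p$, so that $Tu=u-e/b$. By (3) and (1), we have $\langle e-\lambda Bu,p-q\rangle\ge0$ and $\langle Bq,p-q\rangle\ge0$. Since $p-q=(u-q)-e$,
$$\langle e,p-q\rangle\ge\lambda\langle Bu-Bq,p-q\rangle\ge\lambda\big(\beta\|Bu-Bq\|^2-\|Bu-Bq\|\,\|e\|\big)\ge-\frac{\lambda}{4\beta}\|e\|^2.$$
Thus $\langle e,u-q\rangle\ge(\frac32-b)\|e\|^2$. As $\frac12<b<1$,
$$\|Tu-q\|^2\le\|u-q\|^2-\frac{(2b-1)(1-b)}{b^2}\|e\|^2\le\|u-q\|^2.\qquad\square$$

## 3. Main Results

We keep the setting of [3]:

- $f:H_1\to H_1$ is a contraction with constant $\eta\in(0,1)$.
- $B:C\to H_1$ is $\beta$-inverse strongly monotone.
- $D$ is a bounded self-adjoint operator on $H_1$ with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$ and $0<\gamma<\bar\gamma/\eta$.
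- $L=\|A\|^2$ is the spectral radius of $AA^*$.

We abbreviate $G_i=F_i+h_i$ for $i=1,2$.

**Algorithm 4** (see [3, Algorithm 13]). Fix $x_0\in H_1$, $\alpha>0$, and $\xi>0$ with $\xi L<1$. Take $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\lambda_n\in(0,2\beta)$, and $r_n>0$. Let $T_n$ and $b_n$ be given by (7) with $\lambda=\lambda_n$. Set
$$\begin{aligned}
u_n&=T_{r_n}^{G_1}\big(x_n+\xi A^*(T_{r_n}^{G_2}-I)Ax_n\big),\\
d_{n+1}&=\alpha^{-1}(T_nu_n-u_n)+\gamma_nd_n,\\
y_n&=u_n+\alpha d_{n+1},\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nD\big)y_n,
\end{aligned}\tag{8}$$
where $d_0=\alpha^{-1}(T_0u_0-u_0)$.

**Theorem 5.** *In the above setting, let $G_1$ and $G_2$ satisfy Assumption 1 and let $\Omega=\mathrm{VI}(C,B)\cap\Gamma\ne\emptyset$. Suppose that*

*(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(C3) $\gamma_n=o(\alpha_n)$;*

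*(R) $\alpha_n=o(r_n^2)$ and $\alpha_n=o(\lambda_n^2)$.*

*Then the sequence $\{x_n\}$ of Algorithm 4 converges strongly to the unique $q\in\Omega$ satisfying*
$$\langle(D-\gamma f)q,x-q\rangle\ge0,\qquad\forall x\in\Omega.\tag{9}$$
*Equivalently, $q=P_\Omega(I-D+\gamma f)q$. If $\gamma f=h'$ for a function $h$ on $H_1$, then $q$ is the unique minimizer of $\frac12\langle Dx,x\rangle-h(x)$ over $\Omega$.*

*Proof.* The bifunction $G_0(x,y)=\langle Bx,y-x\rangle$ satisfies Assumption 1, and $\mathrm{EP}(G_0)=\mathrm{VI}(C,B)$. Hence $\Omega$ is closed and convex by Lemma 2(i).

The mapping $g=D-\gamma f$ is Lipschitz and strongly monotone with constant $\mu=\bar\gamma-\gamma\eta>0$. Therefore $P_\Omega(I-\tau g)$ is a contraction for small $\tau>0$. By (3), its fixed points, for any $\tau>0$, are exactly the solutions of (9). This gives the existence and uniqueness of $q$ and, with $\tau=1$, the projection formula. If $h$ exists, the function to be minimized has the monotone gradient $g$, so it is convex and (9) characterizes its minimizers.

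To prove convergence, write
$$w_n=T_{r_n}^{G_2}Ax_n,\quad s_n=Ax_n-w_n,\quad v_n=x_n-\xi A^*s_n,\quad t_n=T_nu_n,\quad a_n=\|x_n-q\|^2.$$
Then $u_n=T_{r_n}^{G_1}v_n$ and $y_n=t_n+\alpha\gamma_nd_n$.

*Step 1 (the inner steps do not move away from $q$).* Lemma 3(i) for $G_2$ gives $\langle s_n,Ax_n-Aq\rangle\ge\|s_n\|^2$. Hence
$$\|v_n-q\|^2\le a_n-2\xi\|s_n\|^2+\xi^2L\|s_n\|^2\le a_n-\xi\|s_n\|^2.$$
Lemma 3(ii), followed by Lemma 3(i) for $G_1$, now yields
$$\|t_n-q\|^2\le\|u_n-q\|^2\le a_n-\xi\|s_n\|^2-\|v_n-u_n\|^2.\tag{10}$$

*Step 2 (boundedness and two estimates for $a_{n+1}$).* Choose $N$ so that $\alpha_n\|D\|\le1-\beta_n$ and $8\gamma_n\le\mu\alpha_n<1$ for $n\ge N$, and consider only such $n$. The operator $E_n=(1-\beta_n)I-\alpha_nD$ is self-adjoint and positive, so $\|E_n\|\le1-\beta_n-\alpha_n\bar\gamma$. By (8),
$$x_{n+1}-q+\alpha_ng(q)=\alpha_n\gamma\big(f(x_n)-f(q)\big)+\beta_n(x_n-q)+E_n(y_n-q).$$
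Together with (10), this gives
$$\|x_{n+1}-q+\alpha_ng(q)\|\le(1-\mu\alpha_n)\|x_n-q\|+\alpha\gamma_n\|d_n\|.\tag{11}$$

Take $M\ge2\|g(q)\|/\mu$ so large that $\|x_n-q\|\le M$ and $\alpha\|d_n\|\le4M$ hold at $n=N$. These bounds pass from $n$ to $n+1$, because (11) and (10) give
$$\begin{aligned}
\|x_{n+1}-q\|&\le(1-\mu\alpha_n)M+4\gamma_nM+\tfrac12\mu\alpha_nM\le M,\\
\alpha\|d_{n+1}\|&\le\|t_n-u_n\|+4\gamma_nM\le2M+4\gamma_nM\le4M.
\end{aligned}$$
So $\{x_n\}$, $\{d_n\}$, $\{t_n\}$, and $\{y_n\}$ are bounded. Squaring (11) and using (C3), we obtain
$$a_{n+1}\le(1-\mu\alpha_n)a_n+2\alpha_n\langle g(q),q-x_{n+1}\rangle+o(\alpha_n).\tag{12}$$
Also $x_{n+1}=\beta_nx_n+(1-\beta_n)t_n+O(\alpha_n)$ by (8), so (4) and (10) give
$$a_{n+1}\le a_n-(1-\beta_n)\big(\xi\|s_n\|^2+\|v_n-u_n\|^2+\beta_n\|x_n-t_n\|^2\big)+O(\alpha_n).\tag{13}$$

*Step 3 (convergence).* Fix $\varepsilon>0$. We claim that
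$$a_{n+1}-\varepsilon\le(1-\mu\alpha_n)(a_n-\varepsilon)\quad\text{for all large }n.\tag{14}$$
This suffices. Indeed, (C1) makes the product of the factors $1-\mu\alpha_n$ tend to zero, so (14) implies $\limsup a_n\le\varepsilon$.

Suppose that the inequality in (14) fails on an infinite set $J$. After shrinking $J$, we may assume that $x_n\rightharpoonup z$ along $J$. All limits and estimates below are taken along $J$.

The failure gives $a_n-a_{n+1}\le\mu\alpha_na_n=O(\alpha_n)$. By (13) and (C2),
$$\|s_n\|+\|v_n-u_n\|+\|x_n-t_n\|=O(\sqrt{\alpha_n}).$$
Put $p_n=P_C(u_n-\lambda_nBu_n)$. The differences $u_n-x_n$, $x_{n+1}-x_n$, and $u_n-p_n=b_n(u_n-t_n)$ are then also $O(\sqrt{\alpha_n})$. Thus $u_n$, $p_n$, and $x_{n+1}$ converge weakly to $z$, and $w_n\rightharpoonup Az$. By (3) and (5),
$$\begin{aligned}
G_0(p_n,y)&\ge\Big\langle\frac{u_n-p_n}{\lambda_n}+Bp_n-Bu_n,\ y-p_n\Big\rangle,&&\forall y\in C,\\
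G_1(u_n,y)&\ge\Big\langle\frac{v_n-u_n}{r_n},\ y-u_n\Big\rangle,&&\forall y\in C,\\
G_2(w_n,y)&\ge\Big\langle\frac{s_n}{r_n},\ y-w_n\Big\rangle,&&\forall y\in Q.
\end{aligned}$$
In each inner product the first vector tends to zero, by (R) and the Lipschitz continuity of $B$. Lemma 2(ii) therefore gives $z\in\Omega$.

Finally, the failure of (14) and the estimate (12) imply
$$\mu\varepsilon<2\langle g(q),q-x_{n+1}\rangle+o(1).$$
In the limit, $\mu\varepsilon\le2\langle g(q),q-z\rangle$. The right side is nonpositive by (9), a contradiction. This proves (14) and the theorem. □

**Remark 6.** In [3, Theorem 14], each $F_i$ satisfies Assumption 1. Each $h_i$ satisfies (i), (ii), and (iv) and is upper semicontinuous in its first variable. Hence $G_i$ satisfies Assumption 1. Besides (C1)–(C3), the parameters in [3] are subject to $\gamma_n<1/2$ and

(C4) $\liminf\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;

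(C5) $|r_{n+1}-r_n|/r_{n+1}\to0$;

(C6) $\{T_nu_n-u_n\}$ is bounded.

Conditions (C1) and (C4) imply $\alpha_n=o(\lambda_n^2)$. So our only additional hypothesis is $\alpha_n=o(r_n^2)$, and Theorem 5 contains the whole of [3, Theorem 14] once the missing condition $\liminf r_n>0$ is supplied. We have not used (C5), (C6), the second half of (C4), the upper semicontinuity of $F_2$, or the compactness clause in [3, Assumption 2].

The estimate of $\|v_n-q\|$ in Step 1 is the usual one for the CQ algorithm; compare [16]. The bound on $\|E_n\|$ is taken from the argument in [3] and goes back to Marino and Xu [17].

## 4. Consequent Results

The two corollaries in [3] take the following corrected forms. The standing hypotheses of Section 3 remain in force.

**Corollary 7.** *Let $F_1$ and $F_2$ satisfy Assumption 1, and suppose that*
$$\Omega=\mathrm{VI}(C,B)\cap\mathrm{EP}(F_1)\cap A^{-1}\big(\mathrm{EP}(F_2)\big)\ne\emptyset.$$
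*Under (C1)–(C3) and (R), the sequence defined by (8) with $G_i=F_i$ converges strongly to the solution of (9).*

*Proof.* Take $h_1=h_2=0$ in Theorem 5. □

**Corollary 8.** *Let $F:C\times C\to\mathbb R$ satisfy Assumption 1, let $\Omega=\mathrm{VI}(C,B)\cap\mathrm{EP}(F)\ne\emptyset$, and let $0<\gamma<1/\eta$. In (8), take $D=I$ and replace the first line by $u_n=T_{r_n}^Fx_n$. Under (C1)–(C3) and (R), $\{x_n\}$ converges strongly to the unique point $q$ with $q=P_\Omega(\gamma f(q))$.*

*Proof.* Apply Corollary 7 with $Q=H_2=H_1$, $A=I$, $\xi=1/2$, $\bar\gamma=1$, $F_1=F$, and $F_2=0$. In this case $T_r^{F_2}=I$. □

## 5. Examples

In both examples, $H_1=H_2$, and $C=Q$ is compact and contains $1$. We take
$$A=D=I,\quad B=0,\quad F_2=h_1=h_2=0,\quad f\equiv1,$$
$$\alpha=\beta=\gamma=\bar\gamma=\lambda_n=1,\quad\eta=\xi=\beta_n=\tfrac12,\quad\gamma_n=\alpha_n^2.$$
Then $\Omega=\mathrm{EP}(F_1)$ and $T_n=I$ on $C$, so $d_n=0$. If $x_0\in C$ and $\alpha_n\le1/2$, the iterates stay in $C$ and satisfy
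$$x_{n+1}=\alpha_n+\tfrac12x_n+\big(\tfrac12-\alpha_n\big)T_{r_n}^{F_1}x_n.\tag{15}$$
The compactness clause of [3, Assumption 2] holds vacuously with $K=C$. With the choices below, all other hypotheses of [3, Theorem 14], including (C1)–(C6), hold as well.

**Example 9** (the printed theorem fails). Let $H_1=\mathbb R$, $C=[0,1]$, and $F_1(x,y)=y-x$. Then $\Omega=\{0\}$, and $T_r^{F_1}x=x-r$ for $r\le x\le1$. Take
$$\alpha_n=\frac1{n+4},\qquad r_n=\frac1{n+2},\qquad x_0=\frac12.$$
If $x_n=1/2$, then (15) gives
$$x_{n+1}=\frac1{n+4}+\frac14+\frac{n+2}{2(n+4)}\cdot\frac{n}{2(n+2)}=\frac12.$$
The sequence is therefore constant, and its value lies outside $\Omega$.

**Example 10** ($\alpha_n=O(r_n^2)$ is not enough). This example is in the spirit of the continuous-time counterexample of Cominetti, Peypouquet, and Sorin [18]; see also [13] for thresholds of this kind.

Let $H_1=\mathbb C$ with $\langle x,y\rangle=\operatorname{Re}(x\bar y)$, let $C$ be the closed unit disc, and let $F_1(x,y)=\langle ix,y-x\rangle$. Then $\Omega=\{0\}$, and $T_r^{F_1}x=x/(1+ir)$ for $x\in C$. Write $m=n+9$ and take
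$$r_n=\frac1{\sqrt m},\qquad\alpha_n=\frac{2+\cos\sqrt m}{m}\le3r_n^2,\qquad x_0\in C.$$
Now (15) reads
$$x_{n+1}=\Big(1-\frac{i}{2\sqrt m}+O(m^{-1})\Big)x_n+\alpha_n.$$
Put $z_n=e^{i\sqrt m}x_n$. Since $\sqrt{m+1}-\sqrt m=1/(2\sqrt m)+O(m^{-3/2})$,
$$z_{n+1}=\big(1+O(m^{-1})\big)z_n+\alpha_ne^{i\sqrt m}+O(m^{-3/2}).$$
If $x_n\to0$, it follows that
$$\operatorname{Re}(z_{n+1}-z_n)=\frac{1+o(1)}{2m}+\frac{4\cos\sqrt m+\cos(2\sqrt m)}{2m}.$$
For $k=1,2$, the function $t^{-1}\cos(k\sqrt t)$ has derivative $O(t^{-3/2})$ and a convergent improper integral over $[1,\infty)$. Hence $\sum m^{-1}\cos(k\sqrt m)$ converges. Summing the last display gives $\operatorname{Re}z_n\to\infty$, which contradicts $|z_n|\le1$. Thus $\{x_n\}$ does not converge to the only point of $\Omega$.

## 6. Conclusion

The convergence theorem of Li, Che, and Tan needs a restriction on how fast $r_n$ may vanish. Under $\alpha_n=o(r_n^2)$, its full conclusion follows from the estimates (12) and (13) and Minty's lemma, with no condition on the variation of the parameters. The restriction cannot be relaxed to $\alpha_n=O(r_n^2)$ in general, although we do not claim that it is necessary for each individual problem or parameter sequence.
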